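# Linear Convergence and Worst-case Complexity of a Two-parameter Family of Conjugate Gradient Methods with Wu's Stepsize on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouaziz and Laskri proved $\liminf\|g_k\|=0$ for a two-parameter family of conjugate gradient methods with Wu's stepsize, for smooth strongly convex functions and under a descent condition. For the same functions we prove global linear convergence on a stepsize range at least twice as long, provided the directions are not uphill. A change of sign enforces this at no cost. For the method with sign changes and constant parameters, the upper limit of the range is optimal. For large condition numbers and stepsizes bounded away from that limit, we also find the exact order of its worst-case complexity: the Hestenes–Stiefel method is slower than every other fixed member by a factor of the condition number. Without sign changes, linear convergence holds for almost every sequence of family parameters, but some sequences fail on a quadratic in two variables.

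**Key Words:** Unconstrained optimization, Conjugate gradient methods, Stepsize formula, Linear convergence, Worst-case complexity.

## Contents

1. Introduction
2. Properties of the stepsize
3. Global linear convergence of the two-parameter family
4. Worst-case examples and discussions

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is $\kappa$-strongly convex and has a $\tau$-Lipschitz gradient. Its condition number is $K=\tau/\kappa$ and its minimum value is $f^*$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

The two-parameter family of Chen and Sun [2], which is part of a family of Dai and Yuan [4], takes

$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad D_k=\lambda_k\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}-\omega_kd_{k-1}^Tg_{k-1}. \tag{1.3}$$

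Here $\lambda_k=1-\mu_k-\omega_k$, and $(\mu_k,\omega_k)$ lies in the triangle

$$\mathcal T=\{(\mu,\omega):\ \mu\ge0,\ \omega\ge0,\ \mu+\omega\le1\}.$$

The vertices $(0,0)$, $(1,0)$ and $(0,1)$ give the Polak–Ribière–Polyak (PRP) [10], Hestenes–Stiefel (HS) [7] and Liu–Storey (LS) [9] methods.

To avoid a line search, Sun and Zhang [12] used $\alpha_k=-\delta g_k^Td_k/d_k^TQ_kd_k$ with positive definite matrices $Q_k$, and Chen and Sun [2] applied this stepsize to (1.3). Wu [14] removed the matrices by setting

$$\alpha_k=-\frac{\delta\, g_k^Td_k}{q(x_k,d_k)}, \tag{1.4}$$

where

$$q(x,d)=[\nabla f(x+d)-\nabla f(x)]^Td+\gamma\Big(6[f(x)-f(x+d)]+3[\nabla f(x)+\nabla f(x+d)]^Td\Big).$$

Bouaziz and Laskri [1, Theorem 3.6] obtained $\liminf\|g_k\|=0$ for (1.2)–(1.4) when

$$\mu_k+\omega_k<1,\qquad \gamma\ge0,\qquad 0<\delta\tau<\kappa-3\gamma(\tau-\kappa). \tag{1.5}$$

Their proof also uses a sufficient descent relation [1, (1.6)]. Descent does not follow from the recursion, so it has to be treated as a hypothesis.

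The closest other work is by Labat and Idier [8]. They proved convergence in the $\liminf$ sense for (1.3) with stepsizes derived from quadratic majorants and a relaxation factor in $(0,2)$. They reverse every direction that points uphill. We borrow this device and call the resulting method the *signed version*, as opposed to the *plain version* (1.2). Dai [3] studied constant stepsizes, and Zhu [15] proved global convergence of a different two-parameter family without line search. Some of these results cover nonconvex functions, which we do not consider. Explicit linear rates are known for PRP with exact line search; see Polyak [10] and Das Gupta, Freund, Sun and Taylor [5]. We know of no published matching upper and lower complexity bounds for the family (1.3) with a stepsize formula.

Our aim is to give such bounds. For $\gamma\in\mathbb R$, let $\ell(\gamma)=0$ if $|\gamma|\le1/3$ and $\ell(\gamma)=(3|\gamma|-1)^2/(12|\gamma|)$ otherwise. Put

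$$m=\kappa-(\tau-\kappa)\ell(\gamma),\qquad M=\tau+(\tau-\kappa)\ell(\gamma).$$

Our stepsize condition is

$$0<\delta\tau<2m,\qquad\text{and we write }\ \eta=\delta\tau/m\in(0,2). \tag{1.6}$$

It depends only on $\delta$, $\gamma$ and $K$. Since $\ell(\gamma)\le3|\gamma|/4$, condition (1.5) implies $\eta<1$. We prove the following.

* Under (1.6), the method converges R-linearly for all parameters in the closed triangle $\mathcal T$ whenever $g_k^Td_k\le0$ for all $k$. This contains the theorem of [1], and it always applies to the signed version (Theorem 3.5).
* Under (1.6), the plain version converges R-linearly for almost every parameter sequence. It also does so for all constant parameters with $3\mu\le2+\omega$, provided $\eta\le1$. No descent hypothesis is needed in either case (Theorem 3.5). For exceptional sequences it can fail, even under (1.5) (Example 4.4).
* If $K>1$ and $\delta\tau>2m$, the signed version can fail for every constant choice of parameters (Theorem 4.2).
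* Take the signed version with constant parameters, $K$ large and $\eta\le\eta_0<2$. The worst-case number of iterations needed to reduce $f_k-f^*$ by a factor $\varepsilon\le1/4$ is
$$\Theta\Big(\frac K\delta\log\frac1\varepsilon\Big)\ \text{ if }\mu<1,\qquad \Theta\Big(\frac{K^2}\delta\log\frac1\varepsilon\Big)\ \text{ if }\mu=1. \tag{1.7}$$
The constants depend only on $\mu$ and $\eta_0$, and the worst case is over all functions with $\tau/\kappa=K$ (Theorems 3.5 and 4.3).

Section 2 contains the estimates for the stepsize. Section 3 proves the convergence theorem. Section 4 gives the lower bounds and counterexamples.

## 2. Properties of the stepsize

**Assumption 2.1** *The function $f$ belongs to the class $\mathcal F(\kappa,\tau)$, where $0<\kappa\le\tau$. That is, $f$ is differentiable and, for all $u,v\in\mathbb R^n$,*

$$\|\nabla f(u)-\nabla f(v)\|\le\tau\|u-v\|,\qquad [\nabla f(u)-\nabla f(v)]^T(u-v)\ge\kappa\|u-v\|^2 .$$

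Let $x^*$ be the minimizer. We use the standard consequences

$$\|\nabla f(u)-\nabla f(v)\|^2\le\tau[\nabla f(u)-\nabla f(v)]^T(u-v), \tag{2.1}$$

$$\kappa^2\|u-x^*\|^2\le2\kappa(f(u)-f^*)\le\|\nabla f(u)\|^2\le2\tau(f(u)-f^*). \tag{2.2}$$

**Lemma 2.2** *Let Assumption 2.1 hold and let $\varphi(s)=f(x+sd)$. Then*

$$q(x,d)=\int_0^1[1+\gamma(6s-3)]\varphi''(s)\,ds,\qquad m\|d\|^2\le q(x,d)\le M\|d\|^2. \tag{2.3}$$

**Proof** The function $\varphi'$ is Lipschitz, and $\kappa\|d\|^2\le\varphi''\le\tau\|d\|^2$ almost everywhere. The identity follows by inserting

$$\varphi'(1)=\varphi'(0)+\int_0^1\varphi''(s)\,ds,\qquad \varphi(1)=\varphi(0)+\varphi'(0)+\int_0^1(1-s)\varphi''(s)\,ds$$

in the definition of $q$. The negative part of the weight $1+\gamma(6s-3)$ has integral $\ell(\gamma)$, and its positive part has integral $1+\ell(\gamma)$. This gives both bounds. □

For $g_k\ne0$ define

$$a_k=-g_k^Td_k,\qquad c_k=\frac{a_k}{\|g_k\|^2},\qquad p_k=\frac{|a_k|}{\|g_k\|\|d_k\|},$$

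with $p_k=0$ if $d_k=0$. If $a_k=0$, we set $\alpha_k=0$ and $\beta_{k+1}=0$ and speak of a *null step*. This agrees with (1.3) and (1.4) whenever they are defined. If $a_k\neq0$, we put

$$t_k=\frac{\delta\|d_k\|^2}{q(x_k,d_k)},\qquad z_k=\frac{d_k^Ty_k}{a_k}.$$

**Lemma 2.3** *Let Assumption 2.1 and (1.6) hold. If $a_k\ne0$, then*

$$\frac\delta2\le\tau t_k\le\eta,\qquad \kappa t_k\le z_k\le\tau t_k, \tag{2.4}$$

$$\|y_k\|\|d_k\|\le|a_k|\sqrt{\tau t_kz_k},\qquad \|y_k\|\le2p_k\|g_k\|. \tag{2.5}$$

*Every step satisfies*

$$f_{k+1}-f^*\le\Big(1-\frac{(2-\eta)\delta}{2K}\,p_k^2\Big)(f_k-f^*). \tag{2.6}$$

**Proof** The first part of (2.4) follows from (2.3), because $M=\tau+\kappa-m<2\tau$. The step is $s_k=x_{k+1}-x_k=t_ka_kd_k/\|d_k\|^2$. Hence $z_k=t_k\,s_k^Ty_k/\|s_k\|^2$, which gives the second part.

By (2.1), $\|y_k\|^2\le\tau s_k^Ty_k=\tau t_kz_ka_k^2/\|d_k\|^2$. Also $\|y_k\|\le\tau\|s_k\|=\tau t_kp_k\|g_k\|$. This proves (2.5). Finally,

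$$f_k-f_{k+1}\ge-g_k^Ts_k-\frac\tau2\|s_k\|^2=t_k\Big(1-\frac{\tau t_k}2\Big)p_k^2\|g_k\|^2,$$

and (2.6) follows from (2.2) and (2.4). For a null step, (2.6) is trivial. □

## 3. Global linear convergence of the two-parameter family

Assumption 2.1 and (1.6) are in force throughout this section.

**Algorithm 3.1**

Step 0: Choose $x_1$. Put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Compute $\alpha_k$ from (1.4) and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: Choose $(\mu_{k+1},\omega_{k+1})\in\mathcal T$ and compute $\hat d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ from (1.3).

Step 4: Put $d_{k+1}=\hat d_{k+1}$. In the signed version only, change its sign if $g_{k+1}^T\hat d_{k+1}>0$.

Step 5: Increase $k$ by one and return to Step 1.

If $a_{k-1}\ne0$, then

$$D_k=\lambda_k\|g_{k-1}\|^2+w_ka_{k-1},\qquad w_k=\mu_kz_{k-1}+\omega_k\ge0,\qquad \lambda_k+w_k>0.$$

We say that the algorithm *breaks down* if this number is zero. The cancellation between its two terms is measured by

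$$\sigma_k=\frac{|D_k|}{\lambda_k\|g_{k-1}\|^2+w_k|a_{k-1}|}\in[0,1],$$

and we set $\sigma_k=1$ after a null step. In the absence of breakdown, define

$$C_k=\max\{1,|c_k|\},\qquad \Gamma_1=1,\qquad \Gamma_k=\frac1{\sigma_k^{2}}\min\Big\{K,\frac1{1-\mu_k}\Big\}\quad(k\ge2),$$

with $1/0=\infty$. We also write $\hat c_k=-g_k^T\hat d_k/\|g_k\|^2$, so that $|\hat c_k|=|c_k|$.

Powell [11] observed that PRP tends to restart after a short step, and Gilbert and Nocedal [6] formalized this as their Property $(*)$. The next lemma expresses that idea in a form which telescopes.

**Lemma 3.2** *In either version, if $k\ge2$, $g_k\neq0$ and $d_k$ is defined, then*

$$C_k\le3\sqrt{\Gamma_k}\,(2p_{k-1}+p_k)\,C_{k-1}. \tag{3.1}$$

**Proof** After a null step $C_k=p_k=1$, and (3.1) holds. Otherwise, omit the index $k-1$ from $a,d,y,t,z,p,C$ and put $G=1-\mu_k+\mu_kz$. Since $\|g_{k-1}\|^2\ge|a|/C$ and $C\ge1$,

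$$|D_k|\ge\sigma_kG|a|/C.$$

We have $G\ge1-\mu_k$ and $G\ge\min\{1,z\}$. By (2.4),

$$\frac zG\le2,\qquad \frac{\tau t}G\le2\min\Big\{K,\frac1{1-\mu_k}\Big\}.$$

Together with (2.5), these inequalities give

$$b:=\frac{|\beta_k|\|d\|}{\|g_k\|}\le\frac{\|y\|\|d\|}{|D_k|}\le\frac{C\sqrt{\tau tz}}{\sigma_kG}\le2C\sqrt{\Gamma_k}.$$

We next show that $|g_k^Td|\le3p\|g_k\|\|d\|$. This is clear if $p\ge1/3$. If $p<1/3$, then $\|g_k\|\ge\|g_{k-1}\|/3$ by (2.5), while $|g_k^Td|=|1-z||a|\le p\|g_{k-1}\|\|d\|$. It follows that

$$|1-\hat c_k|=\frac{|\beta_k||g_k^Td|}{\|g_k\|^2}\le3pb\le6C\sqrt{\Gamma_k}\,p.$$

On the other hand,

$$|\hat c_k|=p_k\frac{\|d_k\|}{\|g_k\|}\le p_k(1+b)\le3C\sqrt{\Gamma_k}\,p_k.$$

Since $C_k\le|1-\hat c_k|+|\hat c_k|$, the lemma follows. □

The next two lemmas control $\sigma_k$.

**Lemma 3.3** *There is no breakdown, and $\sigma_k\ge1/2$ for all $k$, in each of the following cases.*

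*(a) $g_k^Td_k\le0$ for all $k$. This always holds in the signed version.*

*(b) The plain version is used and $\lambda_k\in\{0,1\}$ for all $k$. This includes PRP, HS and LS.*

*(c) The plain version is used, $\eta\le1$, and $(\mu_k,\omega_k)=(\mu,\omega)$ is constant with $3\mu\le2+\omega$.*

*(d) The plain version is used and $\eta\le(1-\mu_k)/2$ for all $k$.*

**Proof** In cases (a) and (b) the two terms of $D_k$ never have opposite signs, so $\sigma_k=1$.

For the other cases, recall that $c_1=1$ and that $c_k=1$ after a null step. Suppose that $c=c_{k-1}\ne0$. Write $z=z_{k-1}$, $w=w_k$, $\lambda=\lambda_k$ and $e=g_k/\|g_k\|$. If $D_k\neq0$, formula (1.3) gives

$$\hat c_k=1-rX,\qquad r=\frac c{\lambda+wc},\qquad X=\frac{(e^Ty_{k-1})(e^Td_{k-1})}{a_{k-1}}. \tag{3.2}$$

For any unit vector $e$ and any vectors $y,d$, we have $|2(e^Ty)(e^Td)-y^Td|\le\|y\|\|d\|$, because $2ee^T-I$ is orthogonal. Hence (2.4) and (2.5) yield

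$$|2X-z|\le\sqrt{\eta z},\qquad |X|\le\eta. \tag{3.3}$$

In case (d), $0<c<2$ implies $0<r<2/(1-\mu_k)$, and so $|c_k-1|<1$. By induction all $c_k$ are positive, and (a) applies.

In case (c) we prove by induction that

$$-\frac\lambda{3-\lambda}\le c_k\le\frac32. \tag{3.4}$$

Put $s=\sqrt z\le1$. By (3.3), $-(s-s^2)/2\le X\le(s+s^2)/2$. The hypothesis on the parameters is equivalent to $\mu\le\frac34(1-\lambda/3)$.

If $0<c\le3/2$, then $\sigma_k=1$ and

$$\frac1r=\frac\lambda c+w\ge1-\frac\lambda3-\mu(1-s^2)\ge\Big(1-\frac\lambda3\Big)\frac{1+3s^2}4 .$$

The right side is at least $(1-\lambda/3)(s+s^2)/2$, because $(1-s)^2\ge0$. It is also at least $(1+3s^2)/6\ge s-s^2$, because $(1-3s)^2\ge0$. Thus $-1/2\le rX\le3/(3-\lambda)$, which is (3.4).

If $-\lambda/(3-\lambda)\le c<0$, then $w\le1-\lambda$ gives $\lambda-w|c|\ge2|c|$. Therefore

$$\sigma_k=\frac{\lambda-w|c|}{\lambda+w|c|}\ge\frac12,\qquad |r|\le\frac12 .$$

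So $c_k\in[1/2,3/2]$, and (3.4) holds again. □

**Lemma 3.4** *Fix $f$ and $x_1$, and let the pairs $(\mu_k,\omega_k)$ be independent and uniformly distributed on $\mathcal T$. Almost surely the plain version does not break down, and it either stops or satisfies $\Gamma_1\cdots\Gamma_N\le512^N$ for all large $N$.*

**Proof** Put $\sigma_k=1$ once the run has ended. Condition on all earlier parameters and on $\mu_k/(\mu_k+\omega_k)$. Then $\lambda_k$ has density $2(1-\lambda)$ on $(0,1)$. Hence $L=\log(\lambda_k/(1-\lambda_k))$ has density at most $\max 2\lambda(1-\lambda)^2=8/27$.

If $a_{k-1}\ge0$, then $\sigma_k=1$. Otherwise there are $A,B>0$, fixed by the conditioning, such that

$$\sigma_k=\frac{|\lambda_kA-(1-\lambda_k)B|}{\lambda_kA+(1-\lambda_k)B}=\Big|\tanh\frac{L-\log(B/A)}2\Big| .$$

For $0\le s\le1/2$, the conditional probability of $\sigma_k\le s$ is therefore at most $\frac{32}{27}\operatorname{artanh}s\le2s$. So breakdown has probability zero, and the conditional mean of $\sigma_k^{-1/2}$ is at most $\int_0^{1/2}2s^{-1/2}ds<3$.

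Consequently $\prod_{k=2}^N\sigma_k^{-1/2}$ has mean at most $3^N$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $4^N$ for all large $N$. The variables $-\log(1-\mu_k)$ are independent and identically distributed with mean $1/2<\log2$. By the strong law of large numbers, $\prod_{k=2}^N(1-\mu_k)^{-1}\le2^N$ for all large $N$, almost surely. Since $4^4\cdot2=512$, the proof is complete. □

**Theorem 3.5** *Let Assumption 2.1 and (1.6) hold. If either version of Algorithm 3.1 generates $x_{N+1}$, then*

$$f_{N+1}-f^*\le\exp\Big(-\frac{(2-\eta)\,\delta N}{162\,K\Lambda_N}\Big)(f_1-f^*),\qquad \Lambda_N=(\Gamma_1\cdots\Gamma_N)^{1/N}. \tag{3.5}$$

*(i) In each case of Lemma 3.3 there is no breakdown and, with $\bar\mu=\sup_k\mu_k$,*

$$\Lambda_N\le4\min\Big\{K,\frac1{1-\bar\mu}\Big\}\qquad\text{for all }N.$$

*(ii) In the setting of Lemma 3.4, almost surely there is no breakdown and, unless the algorithm stops, $\Lambda_N\le512$ for all large $N$.*

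*In (i), and almost surely in (ii), either the algorithm stops at $x^*$, or $x_k\to x^*$ and $g_k\to0$ R-linearly.*

**Proof** Put $p_0=0$ and $C_0=1$. Since $C_1=p_1=1$, inequality (3.1) also holds for $k=1$. Multiply it over $k=1,\dots,N$ and use $C_N\ge1$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities then give

$$1\le3\sqrt{\Lambda_N}\;\frac1N\sum_{k=1}^N(2p_{k-1}+p_k)\le9\sqrt{\Lambda_N}\,\Big(\frac1N\sum_{k=1}^Np_k^2\Big)^{1/2}.$$

Thus $\sum_{k=1}^Np_k^2\ge N/(81\Lambda_N)$, and (2.6) gives (3.5). Parts (i) and (ii) follow from Lemmas 3.3 and 3.4. The last assertion follows from (2.2). □

**Remark 3.6** Formula (1.4) entered the proofs only through the bounds $\delta/2\le\tau t_k\le\eta$. The theorem therefore holds for any stepsizes $\alpha_k=t_ka_k/\|d_k\|^2$ with $0<t_{\min}\le t_k\le t_{\max}<2/\tau$, after replacing $\delta$ by $2\tau t_{\min}$ and $\eta$ by $\tau t_{\max}$. This covers the stepsize of [2,12] when $\nu_{\min}I\preceq Q_k\preceq\nu_{\max}I$ and $0<\delta<2\nu_{\min}/\tau$.

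## 4. Worst-case examples and discussions

Let $\kappa<\tau$. For two triples $P=(x,g,\phi)$ and $P'=(x',g',\phi')$, put $\Delta=x-x'$ and

$$E(P,P')=\phi-\phi'-g'^T\Delta-\frac\kappa2\|\Delta\|^2-\frac{\|g-g'-\kappa\Delta\|^2}{2(\tau-\kappa)} .$$

We use the interpolation theorem of Taylor, Hendrickx and Glineur [13, Theorem 4]. It states that a finite set of triples consists of points, gradients and values of a function in $\mathcal F(\kappa,\tau)$ if and only if $E\ge0$ for every ordered pair. The same holds for countable sets: interpolate increasing finite subsets and apply the Arzelà–Ascoli theorem to the gradients.

The next lemma allows us to prescribe Wu's denominator as well. It does not require (1.6).

**Lemma 4.1** *Let $P_j=(x_j,g_j,f_j)$ be at most countably many triples with distinct points $x_j$. Let $d_j\ne0$ and $h_j\in[m,M]$. Suppose that, for some $c_0>0$ and all $l\ne j$,*

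$$E(P_l,P_j)\ge c_0\|x_l-x_j\|^2,\qquad \|x_l-x_j\|\ge c_0\|d_j\|. \tag{4.1}$$

*Then for every sufficiently small $S>0$ there is $f\in\mathcal F(S\kappa,S\tau)$ such that, for all $j$,*

$$f(x_j)=Sf_j,\qquad\nabla f(x_j)=Sg_j,\qquad q(x_j,Sd_j)=Sh_j\|Sd_j\|^2 .$$

**Proof** Put $e_j=Sd_j$. The proof of Lemma 2.2 shows that $\int_0^1[1+\gamma(6s-3)]\psi(s)\,ds$ attains $m$ and $M$ on step functions $\psi$ with values in $[\kappa,\tau]$. A convex combination $\psi_j$ of these two functions gives the value $h_j$.

Let $F_j\in\mathcal F(\kappa,\tau)$ have value $f_j$ and gradient $g_j$ at $x_j$, and be separable in orthonormal coordinates whose first axis is along $e_j$. We prescribe its second derivative along that axis to be $\psi_j(s)$ at $x_j+se_j$ for $0\le s\le1$, and $\kappa$ elsewhere. Along the other axes it is $\kappa$. Let $P_j'$ be the triple of $F_j$ at $x_j+e_j$. Then $E(P_j,P_j')\ge0$, $E(P_j',P_j)\ge0$, and

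$$P_j'=\big(x_j+e_j,\ g_j+O(\|e_j\|),\ f_j+g_j^Te_j+O(\|e_j\|^2)\big)$$

uniformly in $j$.

Let $l\neq j$ and $\Delta=x_l-x_j$. By (4.1) and the interpolation theorem, $\|g_l-g_j\|\le\tau\|\Delta\|$. Also $\|e_l\|,\|e_j\|\le S\|\Delta\|/c_0$. Replace one or both triples in $E(P_l,P_j)$ by their primed versions. The terms $g_j^Te_j$ cancel, and $g_l^Te_l$ occurs only in the combination $(g_l-g_j)^Te_l$. Hence $E$ changes by $O(S)\|\Delta\|^2$, uniformly in $l$ and $j$, and it stays nonnegative for small $S$.

So one function $F\in\mathcal F(\kappa,\tau)$ interpolates all the $P_j$ and $P_j'$. The value $q(x_j,e_j)$ depends only on $P_j$ and $P_j'$, so for $F$ it equals $h_j\|e_j\|^2$. Take $f=SF$. □

The function $f$ has the same ratio $K$. If $h_j>0$, the step (1.4) from $x_j$ along $Sd_j$ is

$$-\frac\delta{h_j}\,\frac{g_j^Td_j}{\|d_j\|^2}\,d_j. \tag{4.2}$$

Moreover, $\beta_k$ is unchanged when all gradients and directions are multiplied by $S$. It is therefore enough to construct an unscaled run that uses the steps (4.2) and satisfies (4.1).

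In one variable we take triples from $hx^2/2$, with $\kappa<h<\tau$, and a constant value $h_j=\delta h/z$. Then

$$E(P_l,P_j)=\frac{(h-\kappa)(\tau-h)}{2(\tau-\kappa)}(x_l-x_j)^2,$$

so the first condition in (4.1) holds. By (4.2) and the identity (3.2), each non-null step gives

$$x_{k+1}=(1-z)x_k,\qquad \hat c_{k+1}=1-\frac{zc_k}{\lambda_{k+1}+(\mu_{k+1}z+\omega_{k+1})c_k}. \tag{4.3}$$

**Theorem 4.2** *Let $K>1$, $\gamma\in\mathbb R$ and $\delta>\max\{0,2m/\tau\}$. For every constant $(\mu,\omega)\in\mathcal T$ there are a function of one variable satisfying Assumption 2.1 with ratio $K$, and a starting point, for which the signed version has $\inf_k\|g_k\|>0$.*

**Proof** Take $x_1=1$. On $\kappa x^2/2$ each non-null step multiplies $x_k$ by $1-\delta$, which settles the case $\delta\ge2$. If $\delta<2$, choose $h\in(\kappa,\tau)$ with $\delta h/2>m$. Then $\delta h/z\in[m,M]$ for all $z$ near $2$.

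If $\mu=0$, take $z=2$. By (4.3), $\hat c_{k+1}=-1$ and $c_{k+1}=1$ for all $k$. The run alternates between $1$ and $-1$, with one direction at each point, and Lemma 4.1 applies to these two points.

If $\mu>0$, take $z$ slightly larger than $2$. By (4.3), $0\le c_k\le1+1/\mu$. The distinct iterates are $(1-z)^j$ for $j\ge0$, and each carries exactly one nonzero direction. The distance from an iterate $x$ to any other is at least $(1-\frac1{z-1})|x|$. So (4.1) holds and Lemma 4.1 applies. □

**Theorem 4.3** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$, for all $\delta,\gamma$ satisfying (1.6), and for either version of Algorithm 3.1.*

*(i) For every parameter sequence in $\mathcal T$ with all $\mu_k<1$, there are a function on $\mathbb R$ satisfying Assumption 2.1 with ratio $K$, and a point $x_1\neq x^*$, such that*

$$f_{N+1}-f^*\ge e^{-8\delta N/K}(f_1-f^*)\qquad\text{for all }N.$$

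*(ii) For the HS method there are a function on $\mathbb R^2$ satisfying Assumption 2.1 with ratio $K$, and a point $x_1\neq x^*$, such that*

$$f_{N+1}-f^*\ge\tfrac12\,e^{-12800\,\delta N/K^2}(f_1-f^*)\qquad\text{for all }N.$$

**Proof** We construct unscaled runs with $\kappa=1/2$ and $\tau=K/2$. By (1.6), $\delta<2/K$. In both runs $x_k$, $g_k$ and $f_k$ tend to zero, so $x^*=0$ and $f^*=0$.

(i) Take $x_1=1$, $h=1$ and $h_j=\tau$, so that $z=2\delta/K\le1/2$. If $0<c_k\le1$, the fraction in (4.3) is positive and at most $z/(1-\mu_{k+1}+\mu_{k+1}z)<1$. Hence $0<c_k\le1$ for all $k$, and $|x_l-x_j|\ge z|x_j|\ge z|d_j|$ for $l\neq j$. Lemma 4.1 applies, and $f_{N+1}/f_1=(1-z)^{2N}\ge e^{-4zN}$.

(ii) The iterates will zigzag along a slowly contracting spiral. Identify $\mathbb R^2$ with $\mathbb C$, so that $u^Tv=\operatorname{Re}(\bar uv)$. All constants in the $O$-terms below are absolute, and $K$ is sufficiently large.

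*Step 1: the data.* Put

$$\rho=\frac{20}{\sqrt K},\qquad\vartheta=\frac{8\delta\rho}K,\qquad\xi=i-2\rho,\qquad\zeta=e^{\vartheta\xi},$$

$$\chi=\frac{\zeta-1}{\zeta+1},\qquad W=e^{i\vartheta}\Big(\frac{i\cos\vartheta}\rho-\rho\sin\vartheta\Big).$$

Then $\delta=O(\rho^2)$, $\vartheta=O(\delta\rho^3)$, $\chi=\frac12\vartheta\xi(1+O(\vartheta))$ and $W=\frac i\rho(1+O(\vartheta))$. For $k\ge2$ define

$$x_k=\zeta^k\big(1-(-1)^ki\rho\chi\big),\qquad g_k=\zeta^k\big(1-(-1)^kW\chi\big).$$

The differences $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$ are

$$s_k=\zeta^k(\zeta-1)\big(1+(-1)^ki\rho\big),\qquad y_k=\zeta^k(\zeta-1)\big(1+(-1)^kW\big).$$

In particular,

$$g_k=\zeta^k\big(1+O(\delta\rho^2)\big),\qquad s_k=\vartheta\zeta^k\big(i-(2+(-1)^k)\rho+O(\rho^2)\big). \tag{4.4}$$

Let $u=1+O(\rho)$ be a unit vector orthogonal to $s_2$. Define the first point by $g_1=g_2+\delta u$ and $x_1=x_2+\delta g_1$. For all $k\ge1$, put $f_k=|x_k|^2/2$ and $v_k=g_k-x_k$. Then

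$$v_k=-(-1)^k\,\frac i2\,\vartheta\xi\zeta^k\Big(\frac1\rho-\rho\Big)(1+O(\vartheta))\qquad(k\ge2). \tag{4.5}$$

So $|v_k|\le\vartheta|\zeta|^k/\rho$ for $k\ge2$, and $v_1=v_2+\delta(u-g_1)=O(\delta\rho)$.

*Step 2: interpolation.* We claim that, for $l\ne j$ and $\Delta=x_l-x_j$,

$$|v_j|\le\frac{2|\Delta|}\rho,\qquad v_j^T\Delta\le\frac{|\Delta|^2}8,\qquad|\Delta|\ge\frac\vartheta4|g_j|. \tag{4.6}$$

Suppose first that one index is $1$. We have $|x_1|=1+\delta+O(\delta\rho^2)$, and $|x_k|\le1+O(\vartheta)$ for $k\ge2$. Hence $|\Delta|\ge\delta/2$ and $|v_j|=O(\rho)|\Delta|$, and (4.6) follows.

Now let $l,j\ge2$ and $r=l-j$. Then

$$\Delta=\zeta^j\Big[\zeta^r-1+(-1)^ji\rho\chi\big(1-(-\zeta)^r\big)\Big].$$

If $|r|\vartheta>\rho$, then $|\zeta^r|=e^{-2\rho r\vartheta}$ gives $|\zeta^r-1|\ge\rho^2\max\{1,|\zeta^r|\}$. The other term in the bracket is $O(\rho\vartheta)\max\{1,|\zeta^r|\}$. Hence $|\Delta|\ge\rho^2|\zeta|^j/2$ and $|v_j|=O(\delta)|\Delta|$, and (4.6) follows.

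If $|r|\vartheta\le\rho$, let $\pi_r=0$ for even $r$ and $\pi_r=1$ for odd $r$. Expansion gives

$$\Delta=\vartheta\xi\zeta^j\big[r+(-1)^ji\rho\,\pi_r+O(r^2\vartheta)\big].$$

Thus $|\Delta|\ge|r|\vartheta|\zeta|^j/2$, which proves the first and third inequalities of (4.6). The leading term $r$ contributes nothing to the inner product with the leading term of (4.5). Therefore

$$v_j^T\Delta=\frac12|\vartheta\xi\zeta^j|^2\Big(\frac1\rho-\rho\Big)\big[-\rho\,\pi_r+O(r^2\vartheta)\big]\le O(\vartheta/\rho)\,|\Delta|^2 .$$

This completes the proof of (4.6).

Applying the first inequality of (4.6) to both indices gives $|\Delta/2+v_l-v_j|\le5|\Delta|/\rho$. Hence

$$E(P_l,P_j)=\frac{|\Delta|^2}4-v_j^T\Delta-\frac{|\Delta/2+v_l-v_j|^2}{K-1}\ge\Big(\frac18-\frac K{16(K-1)}\Big)|\Delta|^2\ge\frac{|\Delta|^2}{20}. \tag{4.7}$$

In particular, the data come from a function in $\mathcal F(\kappa,\tau)$. So $s_k^Ty_k>0$ and $|s_k||y_k|\le K\,s_k^Ty_k$.

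*Step 3: the data form an HS run.* Put $h_k=-\delta g_k^Ts_k/|s_k|^2$. Then $h_1=1$, and (4.4) gives

$$h_k=\frac K8\big(2+(-1)^k+O(\rho)\big)\qquad(k\ge2).$$

All $h_k$ lie in $[\kappa,\tau]\subset[m,M]$. Whenever $d_k$ is a nonzero real multiple of $s_k$, the step (4.2) equals $s_k$. This is the case for $d_1=-g_1$.

We also have $s_{k+1}^Ty_k=0$ for every $k$. For $k=1$ this follows from $y_1=-\delta u$. For $k\ge2$ the inner product is a positive multiple of

$$\operatorname{Re}\big[e^{-i\vartheta}(1+i\rho W)\big]+(-1)^k\operatorname{Re}\big[e^{-i\vartheta}(i\rho+W)\big],$$

and both terms vanish by the choice of $W$.

Suppose that $d_k$ is a nonzero real multiple of $s_k$. The HS formula gives $d_{k+1}^Ty_k=0$, so in the plane $d_{k+1}$ is a real multiple of $s_{k+1}$. It is nonzero because $g_{k+1}$ is not parallel to $s_k$. For $k\ge2$ this follows from (4.4). For $k=1$, parallelism would make $g_2$ parallel to $u$, which contradicts $h_2>0$.

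By induction, the data form a run of HS in either version. Moreover,

$$|d_{k+1}|\le\Big(1+\frac{|s_k||y_k|}{s_k^Ty_k}\Big)|g_{k+1}|\le(1+K)|g_{k+1}|.$$

With (4.6) and (4.7) this gives (4.1), so Lemma 4.1 applies. Finally, $f_{N+1}/f_1=|\zeta|^{2N}(1+O(\delta))$ and $|\zeta|^2=e^{-4\rho\vartheta}=e^{-12800\delta/K^2}$. □

The last example shows that "almost surely" cannot be replaced by "always" in Theorem 3.5(ii). It also shows that [1, Theorem 3.6] is false if no descent hypothesis is imposed.

**Example 4.4** *Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(3,1)$, and let $x_1=(8/3,8)$, $\delta=1/4$ and $\gamma=1/100$. There is a parameter sequence satisfying (1.5) for which the plain version never breaks down and $\|g_k\|>5$ for all $k$.*

**Proof** Here $q(x,d)=d^THd$, $g_1=(8,8)$ and $g_2=(5,7)$. The choice $(\mu_2,\omega_2)=(7/8,0)$ gives

$$\beta_2=-\tfrac12,\qquad d_2=(-1,-3),\qquad g_3=\big(\tfrac{27}8,\tfrac{43}8\big),\qquad g_3^Ty_2=-\tfrac{455}{32}.$$

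Take $\omega_3=0$, and choose $\mu_3\in(0,1)$ so that $D_3=74(1-\mu_3)+\frac{13}2\mu_3$ equals $\frac{455}{68}$. Then $\beta_3=-\frac{17}8$, $d_3=(-\frac54,1)$ and $g_3^Td_3=\frac{37}{32}>0$.

We have $\|Hd_3\|=\sqrt{241}/4$, $d_3^THd_3=91/16$ and $g_3^THd_3=-233/32$. So there is $R>0$ such that

$$\tfrac{37}{32}\|Hv\|<v^THv,\qquad g_3^THv<-\|Hv\|\qquad\text{whenever }\|v-d_3\|\le R. \tag{4.8}$$

We choose the remaining parameters so that, for $k\ge3$, $d_k=B_kv_k$ with $B_k>0$ and

$$\|v_k-d_3\|\le R(1-2^{3-k}),\qquad0<g_k^Tv_k\le\tfrac{37}{32}\big(\tfrac34\big)^{k-3},\qquad\|g_k-g_3\|\le1-\big(\tfrac34\big)^{k-3}. \tag{4.9}$$

This holds for $k=3$ with $B_3=1$. Assume it for $k$. Then

$$y_k=-\frac{g_k^Tv_k}{4\,v_k^THv_k}\,Hv_k,$$

and (4.8) gives $\|y_k\|\le\frac14(\frac34)^{k-3}$. This proves the third inequality of (4.9) for $k+1$. Using (4.8) again, we get $g_{k+1}^THv_k<0$, and so $g_{k+1}^Ty_k>0$.

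Take $\mu_{k+1}=0$. Since $g_k^Td_k>0$, the denominator

$$D_{k+1}=(1-\omega_{k+1})\|g_k\|^2-\omega_{k+1}g_k^Td_k$$

takes every value in $(0,\|g_k\|^2]$ as $\omega_{k+1}$ ranges over $[0,1)$. Hence $\beta_{k+1}$ can be made positive and as large as we wish. Put $B_{k+1}=\beta_{k+1}B_k$. Then

$$v_{k+1}=v_k-\frac{g_{k+1}}{B_{k+1}},\qquad g_{k+1}^Tv_{k+1}=\frac34g_k^Tv_k-\frac{\|g_{k+1}\|^2}{B_{k+1}},$$

and the first two inequalities of (4.9) hold for $k+1$ once $\beta_{k+1}$ is large enough. Finally, $\|g_k\|\ge\|g_3\|-1>5$ for $k\geq3$. □

Theorems 3.5 and 4.3 together prove (1.7). For instance, with $|\gamma|\le1/3$ and $\delta=1/K$, the PRP and LS methods need $\Theta(K^2\log(1/\varepsilon))$ iterations in the worst case, and the HS method needs $\Theta(K^3\log(1/\varepsilon))$. By Lemma 3.3(b), this holds for the plain versions too. The three methods coincide under exact line search, so the gap is caused by the stepsize formula.

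The functions obtained from Lemma 4.1 have a prescribed ratio $K$ but may have small $\kappa$ and $\tau$. Since (1.4) is not invariant under scaling of $f$, better bounds may hold when both constants are fixed. We have not treated the endpoint $\delta\tau=2m$. Nor have we determined the exact set of constant parameters for which the plain version always converges; Lemma 3.3 gives only sufficient conditions.

## References

1. K. Bouaziz and Y. Laskri, *Convergence of a two-parameter family of conjugate gradient methods with a fixed formula of stepsize*, Bol. Soc. Paran. Mat., 38(6), 127–140, (2020).
2. X. Chen and J. Sun, *Global convergence of a two-parameter family of conjugate gradient methods without line search*, J. Comput. Appl. Math., 146(1), 37–45, (2002).
3. Y. H. Dai, *Convergence of conjugate gradient methods with constant stepsizes*, Optim. Methods Softw., 26(6), 895–909, (2011).
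4. Y. H. Dai and Y. Yuan, *A three-parameter family of nonlinear conjugate gradient methods*, Math. Comp., 70(235), 1155–1167, (2001).
5. S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530, (2023).
6. J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2(1), 21–42, (1992).
7. M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49, 409–436, (1952).
8. C. Labat and J. Idier, *Convergence of conjugate gradient methods with a closed-form stepsize formula*, J. Optim. Theory Appl., 136(1), 43–60, (2008).
9. Y. Liu and C. Storey, *Efficient generalized conjugate gradient algorithms, part 1: theory*, J. Optim. Theory Appl., 69(1), 129–137, (1991).
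10. B. T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. Math. Phys., 9(4), 94–112, (1969).
11. M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Program., 12, 241–254, (1977).
12. J. Sun and J. Zhang, *Global convergence of conjugate gradient methods without line search*, Ann. Oper. Res., 103, 161–173, (2001).
13. A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161, 307–345, (2017).
14. Q.-J. Wu, *A nonlinear conjugate gradient method without line search and its global convergence*, International Conference on Computational and Information Sciences, IEEE, 1148–1152, (2011).
15. T. Zhu, *A new two-parameter family of nonlinear conjugate gradient method without line search for unconstrained optimization problem*, Wuhan Univ. J. Nat. Sci., 29(5), 403–411, (2024).
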